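\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tc}{\mathsf{c}}
\newcommand{\tn}{\mathsf{n}}
\newcommand{\ta}{\mathsf{a}}
\newcommand{\tf}{\mathsf{f}}

\title{Necessary and Sufficient Conditions for Identifying\\ Dynamic Local Average Treatment Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study adaptive trials in which binary encouragements are randomized over time and treatment take-up is confounded. Sojitra and Syrgkanis (2024) showed that One Sided Noncompliance in every period identifies the Local Average Treatment Effect (LATE) of treating once. We give a necessary and sufficient condition for identifying the LATE of any two dynamic treatment regimes. The horizon is arbitrary, noncompliance may be two sided, and the permitted compliance behavior may depend on the whole observed history. The LATE is identified exactly when defiers are absent where the regimes first disagree and each regime can be enforced from then on. It then equals a Wald ratio of two adaptive encouragement policies. We also characterize all subpopulations with an identified effect, and all identified linear contrasts. Finally, under One Sided Noncompliance alone, we give the exact identified set of the Always-Treat LATE in closed form for any number of periods.
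\end{abstract}

\section{Introduction}

In a trial of Dynamic Treatment Regimes (DTRs), the experimenter decides period by period whom to encourage, and each participant decides whether to follow the encouragement. Only the first decision can be randomized. With a single period, \citet{IA} showed that such data reveal the average effect among compliers, the Local Average Treatment Effect (LATE), as long as nobody defies the encouragement.

\citet{SS}, henceforth SS, carried this idea to adaptive trials. Their main result (Theorems 1 and 5 there) assumes One Sided Noncompliance: at no history can a unit be treated without encouragement. It identifies the When-to-Treat LATEs, which compare treating once with never treating, and certain mixtures of effects. SS identify the Always-Treat LATE under an added condition, Staggered Compliance, which says that first period compliers keep complying when encouraged. Two counterexamples show that One Sided Noncompliance cannot simply be replaced by monotonicity, and that the added condition cannot simply be dropped.

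Many trials lie between these positive and negative results. A retailer may hold a public sale in one week and invitation-only offers in the next. A hospital can ensure that a dose is taken while the patient is admitted, but not after discharge. In such trials, control over take-up varies with time and with the unit's state, and the treatment rules of interest respond to the state as well. The analyst needs to know which effects a given pattern of control identifies.

We answer this question in a model where each history carries a known \emph{menu} of permitted compliance types. Theorem~\ref{thm:main} shows that the LATE of two regimes is identified if and only if defiers are excluded where the regimes first disagree and each regime is enforceable afterwards. Nothing is required before that point. For When-to-Treat LATEs, this removes One Sided Noncompliance from all periods up to and including the treatment period, and from all but at most four patterns of past encouragements and treatments in each later period. What remains is necessary.

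We then show that changing the estimand offers no hidden alternatives. Theorem~\ref{thm:subpop} lists all subpopulations, defined by compliance behavior and potential states, whose average effect is identified. Theorem~\ref{thm:contrast} lists all identified linear contrasts of potential outcomes. One consequence is that, with two or more periods, One Sided Noncompliance identifies the effect of always treating for no such subpopulation.

The data still restrict that effect. Theorem~\ref{thm:sharp} gives the exact identified set of the Always-Treat LATE for any horizon, with arbitrary states and unbounded outcomes. It implies that, outside degenerate cases, Staggered Compliance is necessary for point identification at every observed distribution.

\section{Related Literature}

We group earlier work by whether it concerns general identification criteria, bounds, or sequential encouragements.

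For static models with discrete instruments, \citet{HP}, \citet{NPS} and \citet{Goff} relate identification to the row space of a matrix with one column per response type. Goff proves that this criterion is necessary and sufficient for LATEs when outcomes are unrestricted, and enumerates its solutions by computer for small supports. Our Lemma~\ref{lem:span} adapts the necessity argument to intermediate states, and we claim no novelty for it. Our contribution is to solve the criterion for sequential trials. Enumeration cannot do this, since even One Sided Noncompliance allows $2^{2^T-1}$ response types in $T$ periods. The tree decomposition that we use resembles the sequence form of an extensive game \citep{vS}.

For bounds, we combine the complier outcome distributions of \citet{IR} with the trimming argument of \citet{HM} and \citet{Lee}. The extreme points in Theorem~\ref{thm:sharp} use the stacking construction of \citet{CM}. The step specific to our setting is to show that the rest of the adaptive trial, with all of its encouragement sequences and states, cannot tighten these bounds. \citet{Bai} and \citet{SKK} treat effects in principal strata through general programs over response types. \citet{BP} and \citet{KLH} give bounds for factorial experiments, in which treatments are offered simultaneously.

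\subsection{Related Work on Sequential Encouragements}

The closest work is SS. The policies in our Wald ratio generalize the policy in their Remark 1, which stops encouraging units who decline in the first period. \citet{Miquel}, \citet{PC} and \citet{Picchetti} identify effects of treatment sequences by requiring that take-up respond only to the current encouragement. That restriction ties together a unit's behavior at different histories. We impose no such ties, and our necessity results do not apply to models that do. \citet{FT} study dynamic effects of a single initial instrument, and \citet{Shea} study repeated instruments when units select the timing of treatment. \citet{Han} and \citet{CZ} use partial identification to compare regimes in the whole population, whereas our targets are local effects.

\section{Notation}

There are $T$ periods. A \emph{word} is a finite binary sequence, $|v|$ is the length of $v$, and juxtaposition denotes concatenation. A word counts as a prefix and as an extension of itself. The words $z,d$ have length $T$, while $\zeta,\eta,u,v$ may be shorter. We write $v\zero$ for $v$ padded with zeros to length $T$. The words $\zero$ and $\one$ are constant, $e_t$ has its only one in position $t$, and $\preceq$ is the entrywise order. All sets and functions are Borel.

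\section{Multiple Time Period Setting}

We observe $(S_0,Z_1,D_1,S_1,\dots,Z_T,D_T,Y)$. The encouragements $Z_t$ and treatments $D_t$ are binary. The state $S_t$ lies in a standard Borel space $\mathcal S_t$, and $Y$ lies in a set $\mathcal Y\subseteq\mathbb R$ with at least two points. Let $H_t=(Z_{<t},D_{<t},S_{<t})$. A \emph{history} is a triple $h=(\zeta,v,s)$ with $|\zeta|=|v|<T$ and $s=(s_0,\dots,s_{|v|})$.

\begin{assumption}[Counterfactuals, Consistency and Exclusion]\label{as:cf}
Each unit has an array of states $\Sigma=(S(v):|v|<T)$ with $S(v)\in\mathcal S_{|v|}$, integrable outcomes $Y(d)$, and a response type $\rho$. The response type is a length preserving map $\zeta\mapsto D(\zeta)$ on words of length at most $T$ such that $D(\zeta i)$ extends $D(\zeta)$. The observed variables satisfy $D=D(Z)$, $S_t=S(D_{\le t})$ and $Y=Y(D)$.
\end{assumption}

For an array $\sigma$, let $\sigma[v]$ be the path of states indexed by the prefixes of $v$. Encouragements $\zeta$ produce the history $H(\zeta)$, and a full sequence $z$ produces the trajectory $W(z)$:
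\[
H(\zeta)=\big(\zeta,\,D(\zeta),\,\Sigma[D(\zeta)]\big),\qquad
W(z)=\big(D(z),\,\Sigma[D(z)],\,Y(D(z))\big).
\]

\begin{assumption}[Sequential Ignorability and Overlap]\label{as:ig}
For each $t$, $Z_t$ is independent of $(\rho,\Sigma,Y(\cdot))$ given $H_t$, and $0<\Pr(Z_t=1\mid H_t)<1$ almost surely.
\end{assumption}

Let $r_\zeta(i)$ be the last entry of $D(\zeta i)$. The pair $r_\zeta=(r_\zeta(0),r_\zeta(1))$ describes the unit's behavior in the period after $\zeta$. The unit is then a complier $\tc=(0,1)$, a never taker $\tn=(0,0)$, an always taker $\ta=(1,1)$, or a defier $\tf=(1,0)$.

\begin{assumption}[Compliance Menus]\label{as:menu}
Each history $h$ has a known menu $R(h)\subseteq\{\tc,\tn,\ta,\tf\}$ with $\tc\in R(h)$ and $R(h)\neq\{\tc,\tf\}$. Almost surely, the pair $(\rho,\Sigma)$ is \emph{admissible}, meaning that $r_\zeta\in R(H(\zeta))$ for all $|\zeta|<T$.
\end{assumption}

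Compliers must be allowed if the encouragement is to be relevant. The one other menu that we exclude, $\{\tc,\tf\}$, would reveal every unit's type. One Sided Noncompliance is $R\equiv\{\tc,\tn\}$, and Sequential Monotonicity is $R\equiv\{\tc,\tn,\ta\}$. Staggered Compliance reduces the one sided menu to $\{\tc\}$ after the first period whenever all past encouragements and treatments equal one. The full menu imposes no restriction.

Assumptions~\ref{as:cf}--\ref{as:menu} are maintained throughout, and a distribution satisfying them is a Data Generating Process (DGP). The \emph{identified set} of a parameter consists of its values over all DGPs with a given observed distribution. The parameter is \emph{identified} if this set never has more than one point.

An \emph{encouragement policy} $\pi$ maps histories to $\{0,1\}$. We write $Z^\pi,D^\pi,Y^\pi$ for the variables that it generates. The law of the trajectory under any policy is identified by the g-formula (Lemma~\ref{lem:g}).

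\subsection{Estimands}

A \emph{regime} $g$ prescribes a treatment $g(v,s)\in\{0,1\}$ given past treatments and states. It generates the sequence $d^g=d^g(\Sigma)$ through $d^g_t=g(d^g_{<t},\Sigma[d^g_{<t}])$, and we set $Y(g)=Y(d^g)$. Fixed sequences are special cases. We consider pairs $g,g'$ whose sequences differ for at least one array.

\begin{definition}[Dynamic LATE]
A \emph{subpopulation} for $(g,g')$ is a nonempty set $C$ of admissible pairs $(\rho,\sigma)$ on which $d^g\ne d^{g'}$. Its effect, defined when $\Pr(C)>0$, is
\[
\tau(g,g'\mid C)=\E[Y(g)-Y(g')\mid C].
\]
We write $\tau(g,g')$ when $C=\{D(d^g)=d^g,\ D(d^{g'})=d^{g'},\ d^g\neq d^{g'}\}$, the set of units who follow either regime when encouraged to do so.
\end{definition}

The When-to-Treat LATEs are $\tau(e_t,\zero)$, and the Always-Treat LATE is $\tau(\one,\zero)$. Following SS, for $\zero\ne d\preceq z$ we also define
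\[
\theta(z,d)=\E[Y(d)-Y(\zero)\mid D(z)=d],\qquad
\beta_z=\E[Y(D(z))-Y(\zero)\mid D(z)\ne\zero].
\]

\begin{definition}[Linear Contrast]
A linear contrast is a variable $F=\sum_d w_d(\rho,\Sigma)Y(d)$ with known bounded weights such that $\sum_dw_d=0$ at every admissible pair.
\end{definition}

\section{Identification of Dynamic Local Average Treatment Effects}

Treatment $j$ is \emph{enforceable at} $h$ if $r(j)=j$ for all $r\in R(h)$, so that everyone who is told to take $j$ does so. Treatment $0$ is enforceable when $R(h)\subseteq\{\tc,\tn\}$, and treatment $1$ is enforceable when $R(h)\subseteq\{\tc,\ta\}$.

The \emph{successors} of $h=(\zeta,v,s)$ under encouragement $i$ are the histories $(\zeta i,\,v\,r(i),\,(s,s'))$ with $r\in R(h)$ and any next state $s'$. Histories in the last period have none. A history is \emph{possible} if it is an initial history $(\emptyset,\emptyset,s_0)$ or a successor of a possible history.

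\subsection{Two Time Periods}

For $T=2$, the theorem below settles all six comparisons of fixed sequences as follows. Each condition must hold at all values of the states.

\begin{center}
\begin{tabular}{lp{0.66\textwidth}}
\toprule
Comparison & The LATE is identified if and only if\\
\midrule
$(0,1)$ vs.\ $(0,0)$ & defiers are excluded in period 2 after $Z_1=D_1=0$.\\
$(1,1)$ vs.\ $(1,0)$ & defiers are excluded in period 2 after $Z_1=D_1=1$.\\
$(1,j)$ vs.\ $(0,j')$ & defiers are excluded in period 1, $j$ is enforceable at every possible period 2 history with $D_1=1$, and $j'$ is enforceable at every such history with $D_1=0$.\\
\bottomrule
\end{tabular}
\end{center}

The last row requires enforcement for first period noncompliers too, although they are outside the target population. Their outcomes must cancel when two encouragement policies are compared.

\subsection{Multiple Periods and Adaptive Regimes}

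A pair $(v,s)$ \emph{follows} $g$ if $v_t=g(v_{<t},s_{<t})$ for all $t\le|v|$. It is a \emph{split} if it follows both $g$ and $g'$ and $g(v,s)\neq g'(v,s)$. An array $\sigma$ \emph{passes through} the split if $\sigma[v]=s$. It passes through exactly one split if $d^g(\sigma)\ne d^{g'}(\sigma)$, and through none otherwise. At a split, let $g^j$ be whichever of $g,g'$ prescribes $j$.

\begin{definition}[Controlled History]
Recursively, a regime $g$ is \emph{enforceable from} $h=(\zeta,v,s)$ if $g(v,s)$ is enforceable at $h$ and $g$ is enforceable from every successor of $h$ under encouragement $g(v,s)$. A history $(\zeta,v,s)$ is \emph{controlled} for $(g,g')$ if $(v,s)$ is a split and, for each $j$, the regime $g^j$ is enforceable from every successor whose last treatment is $j$, under either encouragement.
\end{definition}

Define two encouragement policies $\pi$ and $\pi'$. If the unit's treatments and states so far follow both regimes, $\pi$ encourages the action of $g$ and $\pi'$ encourages that of $g'$. If they follow exactly one regime, both policies encourage its action. If they follow neither, both set the encouragement to $0$.

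\begin{theorem}[Identification of Dynamic LATEs]\label{thm:main}
The LATE $\tau(g,g')$ is identified if and only if, for every split $(v,s)$,
\begin{enumerate}
\item[(i)] $\tf\notin R(v,v,s)$, and
\item[(ii)] the history $(v,v,s)$ is controlled.
\end{enumerate}
In that case,
\begin{equation}\label{eq:wald}
\tau(g,g')=\frac{\E[Y^{\pi}]-\E[Y^{\pi'}]}{\Pr(D^{\pi}=d^g)-\Pr(D^{\pi'}=d^g)}.
\end{equation}
For any $z\ne\zero$, the mixture $\beta_z$ is identified if and only if $\zero$ is enforceable from every initial history. It then equals $\E[Y(D(z))-Y(D(\zero))]/\Pr(D(z)\ne\zero)$.
\end{theorem}

The identification of When-to-Treat LATEs, of mixtures, and of the Always-Treat LATE under Staggered Compliance in SS are special cases. So are both of their nonidentification claims. For the estimand of their main theorem, the criterion reads as follows.

\begin{corollary}[When-to-Treat LATEs]\label{cor:when}
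The LATE $\tau(e_t,\zero)$ is identified if and only if both of the following hold.
\begin{enumerate}
\item[(a)] Defiers are excluded at the period $t$ histories with no past encouragement or treatment.
\item[(b)] $R(h)\subseteq\{\tc,\tn\}$ at every possible history after period $t$ in which all encouragements and treatments outside period $t$ are zero.
\end{enumerate}
\end{corollary}

As an adaptive example, let $g$ treat in the first period and continue until the patient is discharged, and let $g'=\zero$. Suppose that all menus are contained in $\{\tc,\tn\}$. Then $\tau(g,\zero)$ is identified exactly when admitted patients who have been encouraged and treated in every period so far cannot refuse the next dose. Compliance after discharge is irrelevant.

\begin{remark}[Comparison of Assumptions]
SS use an ignorability condition that omits the counterfactual states and is implied by Assumption~\ref{as:ig}. By their g-formula, it identifies the law of $(S_0,D(z),Y(D(z)))$ for each $z$. For fixed sequences, Theorem~\ref{thm:main} uses only these laws. So do Corollary~\ref{cor:onesided}, the inequalities in Theorem~\ref{thm:sharp}, and Proposition~\ref{prop:cross}. Our converses construct DGPs that satisfy the stronger condition, so they apply under either version. SS also assume relevance. A positive first stage at each observed history restricts only the observed distribution, and our counterexamples can be chosen to have one (see Lemma~\ref{lem:span}).
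\end{remark}

\section{Tightness of Theorem~\ref{thm:main}}

When the criterion fails, one might hope to identify the same comparison in another subpopulation, or some other combination of potential outcomes. We now describe all such possibilities.

\subsection{All Identified Subpopulations}

\begin{theorem}[Identified Subpopulations]\label{thm:subpop}
The effect $\tau(g,g'\mid C)$ is identified if and only if there is a bounded function $\gamma$ of the history, equal to zero except at controlled histories, such that
\begin{equation}\label{eq:rep}
\I_C=\sum_{|\zeta|<T}\gamma(H(\zeta))\,\big(r_\zeta(1)-r_\zeta(0)\big)
\end{equation}
at every admissible pair.
\end{theorem}

Thus an identified subpopulation can be refined by any states realized before the regimes disagree. Membership cannot depend on later states or later compliance.

\begin{corollary}[One Sided Noncompliance]\label{cor:onesided}
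Let $R\equiv\{\tc,\tn\}$. If $d$ has at least two ones, then $\tau(d,\zero\mid C)$ is identified for no subpopulation $C$. The LATE $\theta(z,d)$ is identified if and only if $d=e_t$, where $t$ is the last period with $z_t=1$. In that case,
\[
\theta(z,e_t)=\frac{\E\big[\{Y(D(z))-Y(D(z_{<t}\zero))\}\,\I\{D(z_{<t})=\zero_{<t}\}\big]}{\Pr(D(z)=e_t)}.
\]
\end{corollary}

Exactly $2^T-1$ of the parameters $\theta(z,d)$ are therefore identified. The main theorem of SS covers the $T$ of them that have $z=e_t$.

\subsection{All Identified Contrasts}

Let $B_\zeta=Y(D(\zeta1\zero))-Y(D(\zeta\zero))$ be the effect of one final encouragement after $\zeta$. This is a unit level blip effect \citep{Robins04}, with the encouragement in the role of the treatment.

\begin{theorem}[Identified Contrasts]\label{thm:contrast}
The mean of a linear contrast $F$ is identified if and only if there is a bounded function $\gamma$ of the history such that
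\[
F=\sum_{|\zeta|<T}\gamma(H(\zeta))\,B_\zeta
\]
at every admissible pair and every vector of potential outcomes.
\end{theorem}

Every identified contrast is thus a weighted sum of intent-to-treat effects, with weights that use only the past. This covers mixtures and interactions between periods as well as LATEs.

When these conditions fail, the lack of identification is not confined to special distributions.

\begin{proposition}[Failure at Every Full Support DGP]\label{prop:generic}
Suppose that the state spaces and $\mathcal Y$ are finite. If a parameter violates its condition in Theorem~\ref{thm:main}, \ref{thm:subpop} or~\ref{thm:contrast}, then its identified set contains an open interval at every DGP that gives positive probability to all admissible values of $(\rho,\Sigma,Y(\cdot))$.
\end{proposition}

\section{Always-Treat LATE without Staggered Compliance}

In this section and the next, $R\equiv\{\tc,\tn\}$. Let $K=\{r_\emptyset=\tc\}$ be the event of first period compliance. Assume that $\Pr(K)>0$, and set $k(S_0)=\Pr(K\mid S_0)$. Define the identified functions
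\begin{align*}
G(y\mid S_0)&=\Pr\{Y(D(\zero))\le y\mid S_0\}-\Pr\{Y(D(e_1))\le y,\ D(e_1)=\zero\mid S_0\},\\
Q(x\mid S_0)&=\inf\{y:G(y\mid S_0)\ge x\},\qquad 0<x<k(S_0).
\end{align*}
Since $D(\zero)=\zero$ and $\{D(e_1)=\zero\}=K^c$, we have $G(y\mid S_0)=\Pr\{Y(\zero)\le y,\,K\mid S_0\}$.

Fix $z$ with $z_1=1$, and let $\mathcal D=\{d:d_1=1,\ \Pr(D(z)=d)>0\}$. For $A\subseteq\mathcal D$, define
\begin{align*}
p_A(S_0)&=\Pr(D(z)\in A\mid S_0), & N_A&=\E[Y(D(z))\,\I\{D(z)\in A\}],\\
L_A&=\E\int_0^{p_A(S_0)}Q(x\mid S_0)\,dx, & U_A&=\E\int_{k(S_0)-p_A(S_0)}^{k(S_0)}Q(x\mid S_0)\,dx.
\end{align*}
These quantities are identified and finite.

\begin{theorem}[Exact Identified Set]\label{thm:sharp}
At every observed distribution of a DGP, the identified set of the vector $(\theta(z,d))_{d\in\mathcal D}$ is the polytope
\[
\Big\{\vartheta\in\mathbb R^{\mathcal D}:\ N_A-U_A\le\sum_{d\in A}\Pr(D(z)=d)\,\vartheta_d\le N_A-L_A\ \text{ for all }A\subseteq\mathcal D\Big\},
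\]
and each inequality is attained. In particular, take $z=\one$ and $A=\{\one\}$, and drop the subscript $A$. If $\Pr(D(\one)=\one)>0$, the identified set of the Always-Treat LATE is
\begin{equation}\label{eq:interval}
\left[\frac{N-U}{\Pr(D(\one)=\one)},\ \frac{N-L}{\Pr(D(\one)=\one)}\right].
\end{equation}
\end{theorem}

The interval uses only the three encouragement sequences $\zero,e_1,\one$. Intermediate states are needed to adjust for adaptive assignment, but they cannot narrow it.

In Table 2 of SS, $k=1$, $p=1/2$, $Y(\one)=2$, and $Y(\zero)=\pm2$ with equal probability. The interval is $[0,4]$, so the two DGPs in that table attain its endpoints. For a binary outcome without covariates, suppose that $k=0.6$, $p=0.5$, $\E[Y(\zero)\mid K]=0.3$ and $\E[Y(\one)\mid D(\one)=\one]=0.6$. The interval is then $[0.24,0.44]$, whatever the horizon.

\begin{corollary}[Necessity of Staggered Compliance]\label{cor:stag}
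The interval \eqref{eq:interval} is a single point if and only if, for almost every $S_0$, either $p(S_0)\in\{0,k(S_0)\}$ or $Q(\cdot\mid S_0)$ is constant.
\end{corollary}

Staggered Compliance is the statement that $p(S_0)=k(S_0)$. It is therefore necessary whenever, almost surely, $p(S_0)>0$ and $Y(\zero)$ is nondegenerate given $S_0$ and $K$.

Restrictions on outcomes can restore point identification. Theorem 3 of SS uses a zero covariance condition for $T=2$. That approach extends to any horizon. Let $C_t=\{D(\one_{\le t})=\one_{\le t}\}$ and $Y^{(t)}=Y(\one_{\le t}\zero)$ for $0\le t\le T$.

\begin{proposition}[Cross-Period Restrictions with Multiple Periods]\label{prop:cross}
Suppose that, almost surely, $\Pr(C_T\mid S_0)>0$ and
$\mathrm{Cov}(Y^{(t-1)}-Y^{(0)},\,\I_{C_t}\mid C_{t-1},S_0)=0$ for $2\le t\le T$. Then
\[
\E[Y(\one)-Y(\zero)\mid C_T,S_0]=\sum_{t=1}^T\frac{\E[\I_{C_{t-1}}B_{\one_{<t}}\mid S_0]}{\Pr(C_t\mid S_0)}.
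\]
Averaging with the weight $\Pr(C_T\mid S_0)/\Pr(C_T)$ identifies $\tau(\one,\zero)$.
\end{proposition}

\section{Estimation and Inference}

Each term in \eqref{eq:wald} is the value of an encouragement policy under sequential ignorability. It is thus the kind of nested regression functional that SS estimate by debiased machine learning.

For the interval \eqref{eq:interval}, errors in the quantile function need not threaten validity. We use the threshold form of a tail mean \citep{RU}, as in the dual approach of \citet{JLS}. Let
\[
\omega_z=\prod_{t=1}^T\frac{\I\{Z_t=z_t\}}{\Pr(Z_t=z_t\mid H_t)},\qquad
\psi=\omega_{\one}\I\{D=\one\},\qquad
\chi=(\omega_{\zero}-\omega_{e_1})\I\{D=\zero\}.
\]

\begin{proposition}[Moment Inequalities]\label{prop:moment}
Let $\mathcal Y$ be bounded. For any bounded functions $q_-,q_+$ of $S_0$, every $\tau$ in \eqref{eq:interval} satisfies
\[
\E[\psi(Y-q_--\tau)-\chi(Y-q_-)_+]\ \le\ 0\ \le\ \E[\psi(Y-q_+-\tau)+\chi(q_+-Y)_+].
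\]
Suppose that $q_-$ separates the values of $Q(\cdot\mid S_0)$ on either side of $k(S_0)-p(S_0)$, and that $q_+$ separates those on either side of $p(S_0)$. Then the two inequalities define exactly \eqref{eq:interval}.
\end{proposition}

Suppose that the assignment probabilities are known and bounded away from zero and one, and that $q_\pm$ are fixed using an independent pilot sample. With independent units, each inequality concerns the mean of a bounded observable variable. If the variances are positive, inverting two one sided $t$-tests at level $0.025$ gives asymptotic coverage of at least $0.95$ for the true LATE, however inaccurate the thresholds are.

We do not give a closed form for the identified set of $\theta(z,d)$ when treatment starts in a period $1<t<T$ and $z$ encourages again later. Corollary~\ref{cor:onesided} shows that these parameters are not identified. For $T=2$ the case does not arise, so Corollary~\ref{cor:onesided} and Theorem~\ref{thm:sharp} give the identified set of every $\theta(z,d)$.

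\appendix
\section{Proofs}

\subsection{Preliminary Lemmas}

We call the law of $(\rho,\Sigma,Y(\cdot))$ the \emph{latent law}. The first lemma is the g-formula of \citet{Robins86}, together with its converse.

\begin{lemma}[Trajectory Laws]\label{lem:g}
The law of $W(z)$ is identified for each $z$, as is the law of $(Z^\pi,W(Z^\pi))$ for each policy $\pi$. Conversely, take a DGP and any other admissible latent law with integrable outcomes. If both give the same law to each $W(z)$, the second law extends to a DGP with the same observed distribution.
\end{lemma}

\begin{proof}
Choose strictly positive versions of the assignment probabilities. The history $H_t$ contains $Z_{<t}$ and is a function of $Z_{<t}$ and the latent variables. Assumption~\ref{as:ig} therefore gives
\[
\Pr(Z=z\mid\rho,\Sigma,Y(\cdot))=\prod_{t=1}^T\Pr(Z_t=z_t\mid H_t=h)\big|_{h=H(z_{<t})}.
\]
The right side is a positive function of $W(z)$. Hence $\E[f(W(z))]=\E[\omega_zf(W(Z))]$ for integrable $f$. The same display shows that the laws of the $W(z)$ and the assignment probabilities determine the observed distribution. For the converse, assign encouragements with these probabilities. Finally, the event $\{Z^\pi=z\}$ is determined by $W(z)$, so summing over $z$ identifies the trajectory law under $\pi$.
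\end{proof}

The weights of a linear contrast satisfy the \emph{span condition} if the following holds. For every $d$ and every finite product set $\mathcal A$ of arrays, there are functions $a_{z,d}$ such that
\begin{equation}\label{eq:span}
w_d(\rho,\sigma)=\sum_z a_{z,d}(\sigma[d])\,\I\{D(z)=d\}
\end{equation}
at all admissible pairs with $\sigma\in\mathcal A$.

\begin{lemma}[Necessity of the Span Condition]\label{lem:span}
If the span condition fails, there are DGPs with the same observed distribution and the same law of $(\rho,\Sigma)$ whose values of $\E F$ fill an open interval. Hence $\E F$ is not identified. If the weights vanish outside a set $C$, then $\E[F\mid C]$ is not identified either.
\end{lemma}

\begin{proof}
Suppose that \eqref{eq:span} fails for $d$ and $\mathcal A$. On the finite set of admissible pairs with $\sigma\in\mathcal A$, project $w_d$ orthogonally on the span of the functions $\I\{D(z)=d,\sigma[d]=s\}$. Call the residual $\xi$. Then $\langle\xi,w_d\rangle=\|\xi\|^2>0$.

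Take outcome vectors $y,y'$ that differ only in coordinate $d$. Start from any DGP that gives positive mass to $(\rho,\sigma,y)$ and $(\rho,\sigma,y')$ for all of these pairs. For each pair, move the signed mass $\epsilon\xi(\rho,\sigma)$ from the second triple to the first. For small $|\epsilon|$ this gives a probability law, and the law of $(\rho,\Sigma)$ is unchanged.

Fix $z$. If $D(z)\ne d$, the two triples have the same $W(z)$. Among pairs with $D(z)=d$, the net mass moved at each value of $\sigma[d]$ is zero by orthogonality. So the law of $W(z)$ is unchanged, and Lemma~\ref{lem:g} applies. The mean $\E F$ changes by $\epsilon\|\xi\|^2(y_d-y'_d)$. If the weights vanish outside $C$, then $\Pr(C)$ is positive and unchanged, and $\E[F\mid C]=\E F/\Pr(C)$.

To obtain a positive first stage at every observed history, one may start with $\Sigma$ uniform on $\mathcal A$ and draw the $r_\zeta$ successively from their menus, with full support and with probability at least $2/3$ on $\tc$.
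\end{proof}

For the next lemma, fix an array $\sigma$. A \emph{node} is a pair $(\zeta,v)$ of words of equal length, and it is a \emph{leaf} if that length is $T$. A node that is not a leaf has the menu $R(\zeta,v,\sigma[v])$. Its \emph{$i$-children} are the nodes $(\zeta i,v\,r(i))$ for $r$ in that menu. A node is \emph{possible} if it can be reached through children from the root $(\emptyset,\emptyset)$. Equivalently, some admissible type has $D(\zeta)=v$: choose the required behavior along the path, and $\tc$ elsewhere. Whether $(\zeta,v)$ is possible depends only on $\sigma[v]$.

\begin{lemma}[Conservation on the Tree]\label{lem:flow}
Let $\alpha$ be a function on possible leaves. Suppose that $\sum_z\alpha(z,D(z))=\kappa$ for every admissible type, where $\kappa$ is a constant.
\begin{enumerate}
\item[(a)] For each possible node, the sum $\lambda(\zeta,v)=\sum_{z\text{ extending }\zeta}\alpha(z,D(z))$ is the same for all admissible types with $D(\zeta)=v$. At the root it equals $\kappa$.
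\item[(b)] At a possible node that is not a leaf, all $i$-children have a common value $\lambda_i(\zeta,v)$, and $\lambda(\zeta,v)=\lambda_0(\zeta,v)+\lambda_1(\zeta,v)$.
\item[(c)] At such a node, suppose that $\alpha(z,d)=0$ whenever $d$ extends $v\bar\jmath$, where $\bar\jmath=1-j$. Then $\lambda_{\bar\jmath}(\zeta,v)=0$ and $\lambda_j(\zeta,v)=\lambda(\zeta,v)$. If also $\lambda(\zeta,v)\ne0$, then $j$ is enforceable there.
\end{enumerate}
Moreover, for each fixed $v$, the functions $\I\{D(\zeta)=v\}$ indexed by the possible nodes $(\zeta,v)$ are linearly independent on the admissible types.
\end{lemma}

\begin{proof}
(a) Take two admissible types with $D(\zeta)=v$. Replace the first by the second on all extensions of $\zeta$. The result is admissible. The total is still $\kappa$, and only the terms in the partial sum have changed. So the two partial sums agree.

(b) By (a), for every $r$ in the menu,
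\[
\lambda(\zeta,v)=\lambda(\zeta0,v\,r(0))+\lambda(\zeta1,v\,r(1)).
\]
If two members of the menu agree in one coordinate, they give the same value to one summand, and hence to both. Each of $\tn,\ta$ agrees in one coordinate with $\tc$ and in one coordinate with $\tf$. By Assumption~\ref{as:menu}, such steps connect every member of the menu to $\tc$ within the menu.

(c) Since $\tc$ is in the menu, $(\zeta\bar\jmath,v\bar\jmath)$ is a $\bar\jmath$-child. Its value is zero, and (b) gives the two equalities. If $j$ is not enforceable, then $(\zeta j,v\bar\jmath)$ is a $j$-child with value zero. This forces $\lambda(\zeta,v)=\lambda_j(\zeta,v)=0$.

For the last claim, truncate the horizon to $|v|$. Every admissible truncated type extends to an admissible type by adding compliers. A vanishing linear combination defines an $\alpha$ with $\kappa=0$ that is supported on the treatment word $v$. Applying (c) successively along the prefixes of $v$ shows that all its values are zero.
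\end{proof}

\begin{lemma}[Coefficients Depend Only on the Past]\label{lem:past}
Let the weights of a linear contrast satisfy the span condition. For each $\sigma$, there is a unique function $\alpha^\sigma$ on possible leaves such that
\[
w_d(\rho,\sigma)=\sum_z\alpha^\sigma(z,d)\,\I\{D(z)=d\}
\]
for all $d$ and all admissible $\rho$. It satisfies Lemma~\ref{lem:flow} with $\kappa=0$. There is a bounded function $\tilde\gamma$ of the history such that $\lambda^\sigma_1(\zeta,v)=\tilde\gamma(\zeta,v,\sigma[v])$ at every possible node that is not a leaf.
\end{lemma}

\begin{proof}
Existence follows from \eqref{eq:span}, and uniqueness from linear independence. Summing over $d$ gives $\kappa=0$. If $\sigma[d]=\sigma'[d]$, apply \eqref{eq:span} to a finite product set containing both arrays. Uniqueness shows that $\alpha^\sigma(z,d)$ depends only on $\sigma[d]$.

Evaluating the partial sum at a type that complies after $\zeta$ and after all its extensions gives
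\begin{equation}\label{eq:complier}
\lambda^\sigma_i(\zeta,v)=\sum_{|\eta|=T-|v|-1}\alpha^\sigma(\zeta i\eta,\,vi\eta).
\end{equation}
This depends only on $\sigma[v]$ and on the states indexed by extensions of $vi$.

We show by induction on $|v|$ that it depends only on $\sigma[v]$. The value $\lambda^\sigma(\zeta,v)$ has this property. It is zero at the root, and otherwise it equals $\lambda^\sigma_0$ or $\lambda^\sigma_1$ at the parent. Now let $\sigma[v]=\sigma'[v]$. Let $\sigma''$ agree with $\sigma'$ on extensions of $v1$ and with $\sigma$ elsewhere. At the node $(\zeta,v)$, \eqref{eq:complier} and Lemma~\ref{lem:flow}(b) give
\[
\lambda_1^{\sigma'}=\lambda_1^{\sigma''}=\lambda^{\sigma''}-\lambda_0^{\sigma''}=\lambda^{\sigma}-\lambda_0^{\sigma}=\lambda_1^{\sigma}.
\]
Subtraction gives the same conclusion for $\lambda_0$, which completes the induction.

The arrays fall into finitely many Borel classes according to their menus at all nodes. On each class, $\alpha^\sigma$ and $\lambda^\sigma$ are fixed linear functions of the finite vector $(w_d(\rho,\sigma))_{d,\rho}$. They are therefore bounded and Borel. To define $\tilde\gamma$ at a possible history, complete its states to an array with fixed values. Set $\tilde\gamma=0$ at other histories.
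\end{proof}

\begin{lemma}[Two Regimes]\label{lem:two}
Let $C$ be a subpopulation for $(g,g')$. If the weights
$w_d=\I_C\,(\I\{d^g=d\}-\I\{d^{g'}=d\})$
satisfy the span condition, then \eqref{eq:rep} holds with a bounded $\gamma$ that vanishes except at controlled histories.
\end{lemma}

\begin{proof}
Take $\tilde\gamma$ from Lemma~\ref{lem:past}. For $h=(\zeta,v,s)$, let $\varepsilon(h)=g(v,s)-g'(v,s)$ if $(v,s)$ is a split, and let $\varepsilon(h)=0$ otherwise. Put $\gamma=\varepsilon\tilde\gamma$. If an array passes through no split, both sides of \eqref{eq:rep} vanish.

Let $\sigma$ pass through the split $(v,s)$, and let $d^j$ be the sequence of $g^j$. By uniqueness, $\alpha^\sigma$ vanishes on treatment words other than $d^0,d^1$. The root has value zero. Applying Lemma~\ref{lem:flow}(c) along the proper prefixes of $v$ shows that every possible node $(\zeta,v)$ has value zero. Hence, for $h=(\zeta,v,s)$,
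\[
\lambda_1^\sigma(\zeta,v)=\tilde\gamma(h),\qquad\lambda_0^\sigma(\zeta,v)=-\tilde\gamma(h).
\]

Suppose that $\tilde\gamma(h)\ne0$. Then every child $(\zeta i,vj)$ has a nonzero value. Among words extending $vj$, only $d^j$ can carry a nonzero $\alpha^\sigma$. Unless the child is a leaf, Lemma~\ref{lem:flow}(c) shows that the next action of $d^j$ is enforceable, and that encouraging it preserves the nonzero value. Repeating this argument shows that all remaining actions of $d^j$ are enforceable in turn. The number $\tilde\gamma(h)$ is the same for all arrays through the split, so this holds for every sequence of later states. Thus $h$ is controlled.

Finally, write $\varepsilon=g(v,s)-g'(v,s)\in\{-1,1\}$. Group the leaves by their first $|v|+1$ encouragements to obtain
\begin{align*}
\varepsilon\,\I_C=w_{d^1}
&=\sum_z\alpha^\sigma(z,D(z))\,\I\{D(z)\text{ extends }v1\}\\
&=\sum_{|\zeta|=|v|}\ \sum_{i=0}^1\I\{D(\zeta i)=v1\}\,\lambda_i^\sigma(\zeta,v)\\
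&=\sum_{|\zeta|=|v|}\I\{D(\zeta)=v\}\,\tilde\gamma(H(\zeta))\,\big(r_\zeta(1)-r_\zeta(0)\big).
\end{align*}
Multiplying by $\varepsilon$ gives \eqref{eq:rep}, because $\sigma$ passes through no other split.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:when}}

\begin{proof}
Let $C$ be the subpopulation that defines $\tau(g,g')$.

\emph{Sufficiency.} The policies $\pi,\pi'$ agree until the unit reaches a split. If it never does, then $D^\pi=D^{\pi'}$ and the unit is outside $C$. If it does, its history is $(v,v,s)$, and by (i) it is not a defier there.

A never taker or always taker at that history is outside $C$. It takes the same action $j$ under both policies, and by (ii) it then follows $g^j$ under both. Again $D^\pi=D^{\pi'}$. By (ii), a complier has $Z^\pi=D^\pi=d^g$ and $Z^{\pi'}=D^{\pi'}=d^{g'}$, so it belongs to $C$. Consequently,
\[
Y^\pi-Y^{\pi'}=\I_C\,(Y(g)-Y(g')),\qquad
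\I\{D^\pi=d^g\}-\I\{D^{\pi'}=d^g\}=\I_C.
\]
Taking expectations gives \eqref{eq:wald}. The event $\{D^\pi=d^g\}$ says that the realized trajectory follows $g$, and likewise for $\pi'$. So Lemma~\ref{lem:g} identifies all four terms.

\emph{Necessity.} By Lemmas~\ref{lem:span} and~\ref{lem:two}, identification implies \eqref{eq:rep}. Fix a split $(v,s)$ and an array through it. Consider the admissible types with $r_\eta=\tc$ for all $|\eta|\ge|v|$ and arbitrary earlier behavior. For them, \eqref{eq:rep} becomes
\[
\I\{D(v)=v\}=\sum_{|\zeta|=|v|}\gamma(\zeta,v,s)\,\I\{D(\zeta)=v\}.
\]
By linear independence, $\gamma(v,v,s)=1$ and the coefficient is zero at every other possible node $(\zeta,v)$. The first fact gives (ii). For any admissible type, \eqref{eq:rep} now reads $\I_C=\I\{D(v)=v\}(r_v(1)-r_v(0))$. If $\tf\in R(v,v,s)$, some admissible type makes the right side equal to $-1$. This proves (i).

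\emph{Mixtures.} The contrast $F=Y(D(z))-Y(\zero)$ has zero weights when $D(z)=\zero$, so $\beta_z=\E F/\Pr(D(z)\ne\zero)$. If $\zero$ is enforceable from every initial history, then $D(\zero)=\zero$, and the stated formula follows.

Conversely, suppose that $\beta_z$ is identified. By Lemma~\ref{lem:span}, the weight $w_{\zero}=\I\{D(z)=\zero\}-1$ satisfies \eqref{eq:span}. For each array, the constant $1$ is therefore a linear combination of the functions $\I\{D(z')=\zero\}$. Apply Lemma~\ref{lem:flow} with $\kappa=1$ and $\alpha$ supported on the treatment word $\zero$. Part (c) shows that $0$ is enforceable at the root, then at $(0,0)$, then at $(00,00)$, and so on. The array was arbitrary, which proves the claim.

\emph{Corollary~\ref{cor:when}.} The splits of $(e_t,\zero)$ are the pairs $(\zero_{<t},s)$, so (i) becomes (a). Both regimes prescribe zero after period $t$. Condition (ii) therefore asks that $0$ be enforceable at every successor of $(\zero_{<t},\zero_{<t},s)$ and at all its continuations by zeros. These are the histories in (b).
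\end{proof}

\subsection{Proof of Theorem~\ref{thm:subpop} and Corollary~\ref{cor:onesided}}

\begin{proof}
Necessity follows from Lemmas~\ref{lem:span} and~\ref{lem:two}.

For sufficiency, let $Y^{\zeta,i}$ be the outcome under the following policy. It first issues the encouragements $\zeta i$. If $H(\zeta)$ is controlled, it then encourages the actions of $g^j$, where $j$ is the treatment taken in period $|\zeta|+1$. Otherwise it issues zeros. When $\gamma(H(\zeta))\ne0$, we have $Y^{\zeta,i}=Y(g^{r_\zeta(i)})$. With $\varepsilon$ as in Lemma~\ref{lem:two}, this gives
\[
\varepsilon(H(\zeta))\,(Y^{\zeta,1}-Y^{\zeta,0})=(r_\zeta(1)-r_\zeta(0))\,(Y(g)-Y(g')).
\]
Multiply by $\gamma(H(\zeta))$, sum over $\zeta$, and use \eqref{eq:rep}:
\[
\tau(g,g'\mid C)=
\frac{\sum_\zeta\E[\gamma(H(\zeta))\,\varepsilon(H(\zeta))\,(Y^{\zeta,1}-Y^{\zeta,0})]}
{\sum_\zeta\E[\gamma(H(\zeta))\,(r_\zeta(1)-r_\zeta(0))]}.
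\]
After expanding the differences, each expectation involves the trajectory under a single policy. Lemma~\ref{lem:g} identifies it.

For the corollary, treatment $0$ is always enforceable and treatment $1$ never is. If $d$ has a second one, no history is controlled for $(d,\zero)$. Then \eqref{eq:rep} would force $C$ to be empty.

Now let $d=e_t$. The right side of \eqref{eq:rep} depends only on behavior in the first $t$ periods. If $z$ has a one after period $t$, two admissible types can agree in those periods and differ in $\I\{D(z)=e_t\}$. So $\theta(z,e_t)$ is not identified. If $z$ has no later one, the variable in the numerator of the corollary equals $\I\{D(z)=e_t\}(Y(e_t)-Y(\zero))$. It is a function of $W(z)$ minus a function of $W(z_{<t}\zero)$, so its mean is identified.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:contrast} and Proposition~\ref{prop:generic}}

\begin{proof}
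The history $H(\zeta)$ is determined by each of $W(\zeta1\zero)$ and $W(\zeta\zero)$. Sufficiency therefore follows from Lemma~\ref{lem:g}.

For necessity, apply Lemmas~\ref{lem:span} and~\ref{lem:past}. Fix an admissible pair, and put $\Lambda(\zeta)=\lambda^\sigma(\zeta,D(\zeta))$ and $M(\zeta)=Y(D(\zeta\zero))$. Then
\[
\Lambda(\zeta)=\Lambda(\zeta0)+\Lambda(\zeta1),\qquad
\Lambda(\zeta1)=\tilde\gamma(H(\zeta)),\qquad M(\zeta0)=M(\zeta).
\]
It follows that
\[
\tilde\gamma(H(\zeta))B_\zeta=\Lambda(\zeta0)M(\zeta0)+\Lambda(\zeta1)M(\zeta1)-\Lambda(\zeta)M(\zeta).
\]
The sum over $|\zeta|<T$ telescopes. Since $\Lambda(\emptyset)=0$, it equals $\sum_z\alpha^\sigma(z,D(z))Y(D(z))=F$.

For Proposition~\ref{prop:generic}, each necessity proof above uses identification only to obtain the span condition. If the stated condition fails, so does the span condition. The perturbation in Lemma~\ref{lem:span} can start from any full support DGP.
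\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp} and Corollary~\ref{cor:stag}}

\begin{proof}
Let $m_d=\E[Y(\zero)\I\{D(z)=d\}]$ and $m(A)=\sum_{d\in A}m_d$. Since $\Pr(D(z)=d)\,\theta(z,d)=N_{\{d\}}-m_d$, it suffices to show that the identified set of $m$ is
\[
\mathcal P=\{m:L_A\le m(A)\le U_A\text{ for all }A\subseteq\mathcal D\},
\]
with each bound attained.

We use the distributional transform \citep{Rusch}. If $X$ has distribution function $\Phi$ and $V_0$ is an independent uniform variable on $(0,1)$, then $V_1=\Phi(X-)+V_0\{\Phi(X)-\Phi(X-)\}$ is uniform on $(0,1)$, and $X=\Phi^{-1}(V_1)$ almost surely. Apply this to $Y(\zero)$ given $S_0$ and $K$, and rescale. We obtain a variable $V$ that is conditionally uniform on $(0,k(S_0))$, with $Y(\zero)=Q(V\mid S_0)$ on $K$.

\emph{Validity.} The event $\{D(z)\in A\}$ is contained in $K$. Let $\phi(x)=\Pr(D(z)\in A\mid S_0,K,V=x)$. Then
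\[
m(A)=\E\int_0^{k(S_0)}Q(x\mid S_0)\,\phi(x)\,dx,\qquad
0\le\phi\le1,\qquad\int_0^{k(S_0)}\phi(x)\,dx=p_A(S_0).
\]
Because $Q$ is nondecreasing, the first integral is smallest when $\phi$ is the indicator of an initial interval, and largest when it is the indicator of a final interval. Thus $m\in\mathcal P$.

\emph{Observational equivalence.} On $K$, divide the latent variables other than $S_0$ into two blocks. For $j\in\{0,1\}$, the block $\Xi_j$ contains all $D(\zeta)$ with $\zeta_1=j$, all $S(v)$ with $v_1=j$, and all $Y(d)$ with $d_1=j$. On $K$, the first treatment equals the first encouragement. Hence, for every $z'$, the whole trajectory $W(z')$ is a function of $(S_0,\Xi_{z'_1})$. One Sided Noncompliance also constrains the two blocks separately. By Lemma~\ref{lem:g}, we may change their dependence given $S_0$ and $K$ without changing the observed distribution, provided that we keep both conditional marginal laws.

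\emph{Attainment.} Order $\mathcal D$ as $d^{(1)},\dots,d^{(J)}$, and let $A_l=\{d^{(1)},\dots,d^{(l)}\}$. Cut $(0,k(S_0))$ into consecutive intervals of lengths $p_{\{d^{(l)}\}}(S_0)$. Leave units outside $K$ unchanged. On $K$, keep $(S_0,\Xi_0,V)$. If $V$ lies in the $l$th interval, redraw $\Xi_1$ from its original conditional law given $S_0$ and $D(z)=d^{(l)}$.

Given $S_0$ and $K$, that interval has probability $\Pr(D(z)=d^{(l)}\mid S_0,K)$. So the conditional law of $\Xi_1$ is preserved. The resulting vector $m^*$ satisfies $m^*(A_l)=L_{A_l}$ and $m^*(\mathcal D\setminus A_l)=U_{\mathcal D\setminus A_l}$. Any set can be placed first or last, so every bound is attained. Mixing these latent laws attains the convex hull of the $J!$ vectors $m^*$.

It remains to show that this hull contains $\mathcal P$. Take $m\in\mathcal P$ and $b\in\mathbb R^{\mathcal D}$. Order $\mathcal D$ so that the coordinates satisfy $b_1\ge\dots\ge b_J$. Since $m(\mathcal D)=L_{\mathcal D}=U_{\mathcal D}$, summation by parts gives
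\[
\langle b,m\rangle=b_Jm(\mathcal D)+\sum_{l<J}(b_l-b_{l+1})\,m(A_l)
\ \ge\ b_JL_{\mathcal D}+\sum_{l<J}(b_l-b_{l+1})L_{A_l}=\langle b,m^*\rangle.
\]
No hyperplane strictly separates $m$ from the compact convex hull, so $m$ belongs to it.

\emph{Corollary~\ref{cor:stag}.} Fix $S_0$, and let $\ell=\min\{p,k-p\}$. Its contribution to $U-L$ is
\[
\int_{k-p}^kQ-\int_0^pQ=\int_{k-\ell}^kQ-\int_0^\ell Q\ \ge\ 0.
\]
Since $Q$ is nondecreasing and $\ell\le k/2$, this is zero exactly when $\ell=0$ or $Q$ is constant.
\end{proof}

\subsection{Proof of Propositions~\ref{prop:cross} and~\ref{prop:moment}}

\begin{proof}[Proof of Proposition~\ref{prop:cross}]
One Sided Noncompliance gives $\I_{C_{t-1}}B_{\one_{<t}}=\I_{C_t}(Y^{(t)}-Y^{(t-1)})$. The $t$th summand is therefore $\delta_t=\E[Y^{(t)}-Y^{(t-1)}\mid C_t,S_0]$, and Lemma~\ref{lem:g} identifies it. Let $\mu_t=\E[Y^{(t)}-Y^{(0)}\mid C_t,S_0]$. Since $C_t\subseteq C_{t-1}$, the covariance condition says that $\E[Y^{(t-1)}-Y^{(0)}\mid C_t,S_0]=\mu_{t-1}$. Hence $\mu_t=\mu_{t-1}+\delta_t$, with $\mu_1=\delta_1$. Summing proves the formula, and Bayes' rule gives the unconditional LATE.
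\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:moment}]
For bounded $f$, Lemma~\ref{lem:g} gives
\[
\E[\psi f(S_0,Y)]=\E[\I_{C_T}f(S_0,Y(\one))],\qquad
\E[\chi f(S_0,Y)]=\E[\I_Kf(S_0,Y(\zero))].
\]
Suppressing $S_0$, the two moments in the proposition are therefore
\[
N-\tau\Pr(C_T)-\E\Big[pq_-+\int_0^k(Q-q_-)_+\Big],\qquad
N-\tau\Pr(C_T)-\E\Big[pq_+-\int_0^k(q_+-Q)_+\Big].
\]
For any thresholds,
\[
pq_-+\int_0^k(Q-q_-)_+\ \ge\ \int_{k-p}^kQ,\qquad
pq_+-\int_0^k(q_+-Q)_+\ \le\ \int_0^pQ,
\]
with equality for the separating thresholds. So the first moment is at most $N-U-\tau\Pr(C_T)$, and the second is at least $N-L-\tau\Pr(C_T)$, with equality for those thresholds. Both claims follow from \eqref{eq:interval}.
\end{proof}

\end{document}
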